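# A Short Proof of the Corrected Error Bound for Polynomial Tensor Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Han, Avron and Shin (2020), a relative error bound for sketching an element-wise function of a low-rank matrix. The theorem is false as printed, because it omits the error of the best polynomial fit. We restore this term and give a short, self-contained proof for all inputs. The main idea is to evaluate the ridge objective at one rescaled least-squares solution, which replaces the spectral analysis of its minimizer. When the omitted term vanishes, we obtain the printed bound with its constant 2 improved to 1. Otherwise we obtain the printed bound up to an explicit sketch dimension, and show that no choice of coefficients satisfies it beyond twice that dimension.

## 1. Introduction

Let $A=UV^\top$ with $U,V\in\mathbb R^{n\times d}$, and let $f:\mathbb R\to\mathbb R$. We consider the problem of approximating

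$$F:=f^{\odot}(A)=[f(A_{ab})]\in\mathbb R^{n\times n}$$

by a matrix of low rank. Such matrices arise in kernel methods, optimal transport and neural networks.

The Poly-TensorSketch of Han, Avron and Shin (2020) replaces $f$ by a polynomial of degree $r$, and each monomial by an $m$-dimensional TensorSketch (Pham and Pagh, 2013). The coefficients solve a ridge regression with a Vandermonde matrix $X$. Their main result (Theorem 5 there) asserts that the output $\Gamma$ satisfies

$$\mathbf E\|F-\Gamma\|_F^2\le 2\theta\,\|F\|_F^2,\qquad \theta:=\Big(1+\frac{m\sigma^2}{rC}\Big)^{-1},\tag{1.1}$$

where $\sigma$ is the smallest singular value of $X$, and $C$ depends on $r$ and the row norms of $U,V$.

**Inequality (1.1) is false in this generality, so we cannot prove it as printed.** If $\sigma>0$, its right side tends to zero as $m\to\infty$. However, no sketch dimension removes the error $\rho$ of the best degree-$r$ fit to $f$ on the entries of $A$. We prove instead that, for every input,

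$$\rho^2\le\mathbf E\|F-\Gamma\|_F^2\le\theta\,\|F\|_F^2+(1-\theta)\rho^2.\tag{1.2}$$

The quantities $\sigma$, $C$ and $\theta$ are unchanged. We also repair an index shift in the printed regression weights. Section 4 shows that both corrections are necessary.

The original argument has two parts. The first is the variance bound for TensorSketch, quoted from Avron, Nguyen and Woodruff (2014). The simplest earlier proof of it that we know is by Pham and Pagh (2025), who build on Braverman et al. (2010); Sharma et al. (2026) use the same approach for complex signs. The second part substitutes the closed-form ridge solution into the objective, diagonalizes $X^\top X$, and estimates a chain of operator norms. The term $\rho$ is lost in this part. We are not aware of an earlier correction or simplification of it.

Our proof replaces the second part with a single comparison: the ridge minimizer does at least as well as a scalar multiple of the least-squares solution. Pythagoras' theorem then gives (1.2), with no formula for the minimizer and no matrix identities. We also prove the first part from scratch. There we follow the strategy of Pham and Pagh, with one inequality in place of their case-by-case moment evaluation.

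The individual tools are standard. Pairing the indices of random signs is the fourth-moment argument of Alon, Matias and Szegedy (1999). Rescaled least squares is a classical companion of ridge regression (e.g., Mayer and Willke, 1973). Wacker, Kanagawa and Filippone (2024) use the bias–variance decomposition for sketched polynomial expansions.

## 2. Preliminaries

This section recalls TensorSketch and the one property of it that we need. Vector norms are Euclidean, and $[d]:=\{1,\dots,d\}$.

Let $h_1,h_2,\ldots:[d]\to\mathbb Z_m$ and $s_1,s_2,\ldots:[d]\to\{-1,+1\}$ be mutually independent random functions with uniformly distributed values. It is enough that the values of each $h_\ell$ are pairwise independent and those of each $s_\ell$ are 4-wise independent. For $u\in\mathbb R^d$ and $I=(i_1,\dots,i_k)\in[d]^k$, write

$$u_I:=\prod_{\ell=1}^k u_{i_\ell},\qquad S_I:=\prod_{\ell=1}^k s_\ell(i_\ell),\qquad H_I:=\sum_{\ell=1}^k h_\ell(i_\ell)\in\mathbb Z_m.$$

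The degree-$k$ TensorSketch of $u$ is the vector $T_u^{(k)}$ with entries

$$[T_u^{(k)}]_z:=\sum_{I:\,H_I=z}S_Iu_I,\qquad z\in\mathbb Z_m.$$

We set $T_u^{(0)}:=1$. Sketching every row of $U$ with the same random functions gives a matrix $T_U^{(k)}$.

**Lemma 1** (cf. Avron et al., 2014; Pham and Pagh, 2025). *For $u,v\in\mathbb R^d$ and $k\ge1$, the random variable $\langle T_u^{(k)},T_v^{(k)}\rangle$ has mean $\langle u,v\rangle^k$ and variance at most $3^k\|u\|^{2k}\|v\|^{2k}/m$.*

The proof is in Appendix A.1. The two cited papers have $2+3^k$ and $3^k-1$, respectively, in place of $3^k$. Any of these constants suffices below.

## 3. Approximation Error of Element-wise Matrix Functions

Fix integers $r,m\ge1$, a function $f:\mathbb R\to\mathbb R$ and matrices $U,V\in\mathbb R^{n\times d}$ with rows $U_a,V_b$. We take $U,V\ne0$, which is needed for the ratio in (1.1) to be defined. Section 3.1 bounds the error for arbitrary coefficients, Section 3.2 treats the ridge coefficients, and Section 3.3 returns to (1.1).

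### 3.1. Bias and Variance of Poly-TensorSketch

Given $\boldsymbol c=(c_0,\dots,c_r)$, Poly-TensorSketch outputs

$$\Gamma=\sum_{j=0}^r c_j\,T_U^{(j)}T_V^{(j)\top}.$$

All degrees share the functions $h_\ell,s_\ell$, so the summands are dependent. We use the following notation from Han et al. (2020).

**Definition 2.** *Let $\boldsymbol f\in\mathbb R^{n^2}$ be the vectorization of $F$. Let $X\in\mathbb R^{n^2\times(r+1)}$ have the row $(1,A_{ab},\dots,A_{ab}^r)$ for each pair $(a,b)$. Put*

$$C_j:=(2+3^j)\sum_{a,b\in[n]}\big(\|U_a\|^2\|V_b\|^2\big)^j,\qquad C:=\max(C_1,C_r),$$

*and $W:=\sqrt{r/m}\,\operatorname{diag}(0,\sqrt{C_1},\dots,\sqrt{C_r})$. The ridge objective is*

$$g(\boldsymbol c):=\|X\boldsymbol c-\boldsymbol f\|^2+\|W\boldsymbol c\|^2.$$

Definition 3 of Han et al., read literally, attaches $C_{j+1}$ to $c_j$. We attach $C_j$, as their Proposition 2 and their formula for $C$ require.

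**Lemma 3.** *For every $\boldsymbol c\in\mathbb R^{r+1}$,*

$$\|X\boldsymbol c-\boldsymbol f\|^2\le\mathbf E\|F-\Gamma\|_F^2\le g(\boldsymbol c).$$

The proof is in Appendix A.2. Lemma 4 of Han et al. has $2g(\boldsymbol c)$ on the right. The factor 2 is unnecessary because the sketches are unbiased.

### 3.2. Error Bound via Rescaled Least Squares

The coefficient vector of Han et al. is the minimizer of $g$, namely $\boldsymbol c^*=(X^\top X+W^2)^{-1}X^\top\boldsymbol f$. We use only its minimality. Define the error of the best polynomial fit by

$$\rho:=\min_{\boldsymbol c}\|X\boldsymbol c-\boldsymbol f\|.$$

**Theorem 4.** *Let $\sigma\ge0$ be the smallest of the $\min(n^2,r+1)$ singular values of $X$, and let $\theta=\big(1+\frac{m\sigma^2}{rC}\big)^{-1}$. The output $\Gamma$ with coefficients $\boldsymbol c^*$ satisfies*

$$\rho^2\le\mathbf E\|F-\Gamma\|_F^2\le\rho^2+\theta\,\big(\|F\|_F^2-\rho^2\big).\tag{3.1}$$

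*The lower bound holds for every choice of coefficients.*

The proof is in Appendix A.3. Thus $\theta$ controls the error in excess of the best polynomial fit. Since $\theta\le1$ and $\rho\le\|F\|_F$, the expected squared error never exceeds $\|F\|_F^2$. This confirms the main conclusion that Han et al. draw from their theorem: with ridge coefficients, the error does not blow up with the degree.

### 3.3. Recovering the Printed Bound

**Corollary 5.** *In the setting of Theorem 4, the following hold.*

1. *If $\rho=0$ or $\sigma=0$, then (1.1) holds with 1 in place of 2.*
2. *If $m\sigma^2\rho^2\le rC\|F\|_F^2$, then (1.1) holds.*
3. *If $m\sigma^2\rho^2>2rC\|F\|_F^2$, then (1.1) fails for $\boldsymbol c^*$ and for every other coefficient vector.*

The proof is in Appendix A.4. Part 1 covers every polynomial $f$ of degree at most $r$. Part 2 covers every $f$ when $m\sigma^2\le rC$. For each input, parts 2 and 3 determine the range of $m$ in which (1.1) is true, up to a factor of two.

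One could instead read $\sigma^2$ as the least eigenvalue of $XX^\top$. If this eigenvalue is zero, then $\theta=1$. If it is positive, then the two readings agree and $X$ has full row rank, so $\rho=0$. Under this reading, Theorem 4 therefore gives (1.1) for all inputs, with constant 1. However, the bound then has no dependence on $m$ once $n^2>r+1$.

## 4. Counterexamples

This section shows that neither correction can be dropped.

### 4.1. The Missing Residual

Let $n$ be even, $d=r=1$ and $f(x)=\cos(\pi x)$. Let half the entries of $U$ be $1$ and half be $0$. Let half the entries of $V$ be $1$ and half be $-1$. Then

$$X^\top X=\operatorname{diag}(n^2,n^2/2),\qquad X^\top\boldsymbol f=0,\qquad \|F\|_F^2=n^2,\qquad C=5n^2/2.$$

Hence $\boldsymbol c^*=0$ and $\Gamma=0$, under either indexing of $W$. Inequality (1.1) becomes

$$n^2\le\frac{2n^2}{1+m/5},$$

which is false for every $m\ge6$. The condition in part 2 of Corollary 5 reads $m\le5$ here, so its constant is the best possible.

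The failure also occurs for $f=\exp$. Suppose $A$ has at least $r+2$ distinct entries. Then $X$ has full column rank, so $\sigma>0$. By Rolle's theorem, $\exp$ agrees with a polynomial of degree at most $r$ at no more than $r+1$ points, so $\rho>0$. By Corollary 5, (1.1) fails for all large $m$.

The original proof goes wrong when it diagonalizes $X^\top X=Q\Sigma Q^\top$ and then writes $X=\Sigma^{1/2}Q^\top$, as if $X$ were square. The matrix $I-X(X^\top X+W^2)^{-1}X^\top$ fixes every vector orthogonal to the columns of $X$. Its norm, claimed there to be at most $\theta$, is therefore at least 1 whenever $n^2>r+1$.

### 4.2. The Index Shift

Fix $m$, and take $n=d=2$, $r=1$ and $f(x)=x$, so that $\rho=0$. Let $U$ have rows $\pm\delta(1,0)$ and let $V$ have rows $\pm\delta(1,\sqrt{3m})$. Then

$$X^\top X=\operatorname{diag}(4,4\delta^4),\qquad X^\top\boldsymbol f=(0,4\delta^4)^\top,\qquad\|F\|_F^2=4\delta^4.$$

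With the literal indexing, the weight on $c_1^2$ is $C_2/m=O(\delta^8)$. So $c_0^*=0$, and $c_1^*\to1$ as $\delta\to0$. Each entry of $\Gamma$ equals

$$\pm c_1^*\delta^2\Big(1+\sqrt{3m}\,s_1(1)s_1(2)\,\mathbf 1[h_1(1)=h_1(2)]\Big)$$

and has variance $3(c_1^*)^2\delta^4$. The expected squared error is thus at least $3(c_1^*)^2\|F\|_F^2$. For small $\delta$ this exceeds $2\|F\|_F^2$, which violates (1.1) under any reading of $\sigma$.

## 5. Conclusion

The error analysis of Poly-TensorSketch reduces to a fourth-moment inequality, the bias–variance identity and one test vector. The resulting bound holds for all inputs and contains the polynomial residual, which cannot be avoided. It recovers the printed bound throughout the range where that bound is true, up to a factor of two in the sketch dimension.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

In the expansion of the inner product, the terms with $I=J$ sum to $\langle u,v\rangle^k$. Hence

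$$\Delta:=\langle T_u^{(k)},T_v^{(k)}\rangle-\langle u,v\rangle^k=\sum_{I\ne J}u_Iv_J\,S_IS_J\,\mathbf 1[H_I=H_J].$$

If $I\ne J$, choose $\ell$ with $i_\ell\ne j_\ell$. Then $s_\ell(i_\ell)s_\ell(j_\ell)$ has mean zero, and $h_\ell(i_\ell)-h_\ell(j_\ell)$ is uniform on $\mathbb Z_m$. By independence, $\mathbf E[S_IS_J]=0$ and $\Pr[H_I=H_J]=1/m$. The signs are independent of the hashes, so $\mathbf E\Delta=0$.

The moment $\mu(i,j,i',j'):=\mathbf E[s_\ell(i)s_\ell(j)s_\ell(i')s_\ell(j')]$ is 1 if the indices split into two pairs of equal indices, and 0 otherwise. Therefore

$$0\le\mu(i,j,i',j')\le\delta_{ii'}\delta_{jj'}+\delta_{ij}\delta_{i'j'}+\delta_{ij'}\delta_{ji'}.\tag{A.1}$$

Expand $\mathbf E\Delta^2$. Each term carries the factor $\Pr[H_I=H_J,\ H_{I'}=H_{J'}]\le1/m$. Taking absolute values and then extending the sum to all indices gives

$$
\begin{aligned}
m\,\mathbf E\Delta^2
&\le\sum_{I,J,I',J'}|u_Iv_Ju_{I'}v_{J'}|\prod_{\ell=1}^k\mu(i_\ell,j_\ell,i'_\ell,j'_\ell)\\
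&=\Big(\sum_{i,j,i',j'}|u_iv_ju_{i'}v_{j'}|\,\mu(i,j,i',j')\Big)^k\\
&\le\Big(\|u\|^2\|v\|^2+2\big(\textstyle\sum_i|u_iv_i|\big)^2\Big)^k
\le\big(3\|u\|^2\|v\|^2\big)^k.
\end{aligned}
$$

The last line uses (A.1) and Cauchy–Schwarz. ∎

### A.2. Proof of Lemma 3

By Lemma 1, the vectorization of $\mathbf E\Gamma$ is $X\boldsymbol c$. Hence

$$\mathbf E\|F-\Gamma\|_F^2=\|X\boldsymbol c-\boldsymbol f\|^2+\sum_{a,b}\operatorname{Var}(\Gamma_{ab}).$$

By Cauchy–Schwarz, the variance of a sum of $r$ random variables is at most $r$ times the sum of their variances. The degree-0 term is deterministic, so Lemma 1 gives

$$0\le\sum_{a,b}\operatorname{Var}(\Gamma_{ab})\le\frac rm\sum_{j=1}^rc_j^2\,3^j\sum_{a,b}\big(\|U_a\|^2\|V_b\|^2\big)^j\le\|W\boldsymbol c\|^2.\qquad∎$$

### A.3. Proof of Theorem 4

The lower bound follows from Lemma 3 and the definition of $\rho$.

For the upper bound, let $\boldsymbol b$ be the least-squares solution of $X\boldsymbol b\approx\boldsymbol f$ that is orthogonal to $\ker X$. Then $\sigma\|\boldsymbol b\|\le\|X\boldsymbol b\|$. Moreover, $\boldsymbol f-X\boldsymbol b$ has norm $\rho$ and is orthogonal to $X\boldsymbol b$.

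The map $j\mapsto C_j$ is a nonnegative combination of exponentials, hence convex. So $C_j\le C$ for $1\le j\le r$. The definition of $\theta$ says that $(1-\theta)\,rC/m=\theta\sigma^2$, and thus

$$(1-\theta)\|W\boldsymbol b\|^2\le\theta\sigma^2\|\boldsymbol b\|^2\le\theta\|X\boldsymbol b\|^2.$$

Now Lemma 3, the minimality of $\boldsymbol c^*$ and Pythagoras' theorem give

$$
\begin{aligned}
\mathbf E\|F-\Gamma\|_F^2\le g\big((1-\theta)\boldsymbol b\big)
&=\rho^2+\theta^2\|X\boldsymbol b\|^2+(1-\theta)^2\|W\boldsymbol b\|^2\\
&\le\rho^2+\big(\theta^2+\theta(1-\theta)\big)\|X\boldsymbol b\|^2\\
&=\rho^2+\theta\big(\|F\|_F^2-\rho^2\big).\qquad∎
\end{aligned}
$$

### A.4. Proof of Corollary 5

Since $1-\theta=\theta\,m\sigma^2/(rC)$, the upper bound in (3.1) equals

$$\theta\Big(\|F\|_F^2+\frac{m\sigma^2\rho^2}{rC}\Big).$$

This gives parts 1 and 2. In part 3 we have $\sigma>0$, and every coefficient vector satisfies

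$$\mathbf E\|F-\Gamma\|_F^2\ge\rho^2>\frac{2rC}{m\sigma^2}\|F\|_F^2\ge2\theta\|F\|_F^2.\qquad∎$$
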